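\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\astar}{\ensuremath{\mathrm{A}^*}}
\newcommand{\dyn}{\textsc{dyn}-\astar}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Efficiency of \astar{} with Consistent Heuristics\\
that Learn from Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a static consistent heuristic, \astar{} expands as few states as possible,
up to tie-breaking. We determine when this remains true for dynamic heuristics
that are finite and consistent, never decrease, and change only through
expansions. \astar{} with re-evaluation is optimally efficient on every
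transition system compatible with such a heuristic if and only if the values of
unexpanded states are the negated marginals of a gross substitutes set function.
The same condition characterizes when the number of expansions below the optimal
cost is independent of tie-breaking, and when a static improvement of the
heuristic cannot increase this number. We then consider consistent sums of $k$
heuristics that satisfy the condition. With integer costs and values and an
error of $\Delta\ge1$ in the initial state, the number of expansions below the
optimal cost is at most $k(1+\ln\Delta)$ times the minimum. For $k\ge2$ and
unrestricted branching factors, no deterministic or zero-error randomized
algorithm improves on this ratio by more than a constant factor.
\end{abstract}

\section{Introduction}

Two theorems justify the use of \astar{}. It returns optimal solutions, and with
a consistent heuristic no comparable algorithm finds them with fewer expansions,
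up to tie-breaking \citep{dp}. The second property is called \emph{optimal
efficiency}. It means that the choice of a heuristic also settles the order in
which states should be expanded.

Many planners use heuristics that improve while the search runs
\citep[e.g.,][]{kd,ef,ft}. \citet{cpbh} formalize such \emph{dynamic heuristics}
and define \dyn{}, the corresponding version of \astar{}. They give conditions
under which it returns optimal solutions and avoids reopening, and they leave
its optimal efficiency open. The difficulty is that an expansion now has two
effects: it explores the transition system and it informs the heuristic. A state
with a poor $f$-value may be worth expanding for what it reveals about other
states. There is then no fixed set of states that every algorithm must expand
and that accounts for the effort of \astar{}.

The closest earlier result is due to \citet{torralba}. He shows that \astar{}
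with dominance pruning is not optimally efficient in general, and gives
sufficient conditions under which it is. \citet{hz} study optimal efficiency for
static heuristics in cost algebras. For inconsistent heuristics, no optimally
efficient algorithm exists even in the static case \citep{mero}.

We answer the question for finite, consistent, non-decreasing heuristics whose
information changes only through expansions. The answer is a local condition.
The order of past expansions must be irrelevant, and at all times and for every
$\theta$, the relation ``expanding $a$ would raise the estimate of $b$ by at
least $\theta$'' must be symmetric and transitive on distinct unexpanded states.
We call such heuristics \emph{substitutable}. With a substitutable heuristic,
\dyn{} is optimally efficient (Theorem~\ref{thm:sufficient}). For every other
heuristic there is a transition system on which it is not. Two further classic
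properties of \astar{} fail at the same point, and no other algorithm is
optimally efficient on the natural closure of such a heuristic
(Theorem~\ref{thm:characterization}).

Our condition turns out to describe the gross substitutes functions of
\citet{kc}. Matroids and their valuated generalizations are known to
characterize when a greedy algorithm optimizes a given objective
\citep{edmonds,dw,dt}, and we borrow from this theory. In our setting no
objective function is given and only the number of steps matters. That the
heuristic derives from a set function at all is a consequence of optimal
efficiency.

Substitutability is restrictive, and adding heuristics does not preserve it. Our
second result determines the cost of addition. For a consistent sum of $k$
substitutable heuristics with integer costs and values and initial error
$\Delta\ge1$, the expansions of \dyn{} below the optimal cost are within a
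factor $k(1+\ln\Delta)$ of the minimum (Theorem~\ref{thm:upper}). For $k\ge2$
and unrestricted branching factors, every correct algorithm loses a factor
$\Omega(k\log\Delta)$ on some instance (Theorem~\ref{thm:lower}). So \dyn{},
which ignores what an expansion might reveal, still has the best possible
guarantee for these sums up to a constant.

\section{Transition Systems and Rules}

A transition system consists of finitely many states, labeled transitions with
non-negative costs, an initial state $s_0$, and a set of goal states. We write
$g^*(s)$ for the cost of a cheapest path from $s_0$ to $s$, which is $\infty$ if
there is none, and $C^*$ for the cost of an optimal solution. A static heuristic
$h$ is \emph{goal-aware} if it is $0$ on goal states, and \emph{consistent} if
$h(s)-h(s')$ never exceeds the cost of a transition from $s$ to $s'$. Together
these imply admissibility. For a set $X$, we abbreviate $X\cup\{a\}$ by $X+a$
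and $X\setminus\{a\}$ by $X-a$.

A \emph{history} is a sequence of distinct states. It records the expansions
made so far.

\begin{definition}
A \emph{rule} on a finite set $E$, its \emph{scope}, assigns a finite value
$h(s\mid\sigma)\ge0$ to every $s\in E$ and every history $\sigma$ over $E$, such
that $h(s\mid\sigma)\le h(s\mid\sigma a)$ for all histories $\sigma a$.
An \emph{instance} is a solvable transition system with a rule on its states
such that $h(\cdot\mid\sigma)$ is consistent and goal-aware for every $\sigma$.
\end{definition}

We also regard a rule on $E$ as a rule on any larger set. States outside $E$
then have value $0$, and their expansion is ignored.

In the terms of \citet{cpbh}, the information is the history, \emph{update}
appends the origin of a transition if it is new, and \emph{refine} does nothing.
(A self-loop can be added to states without successors.) The heuristic of an
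instance is then \textsc{dyn}-monotonic, \textsc{dyn}-consistent and
\textsc{dyn}-admissible. The dependence on the history is otherwise arbitrary.
We do not cover sources that gain information without an expansion, such as lazy
evaluation.

The following notation is used throughout. The \emph{budget} of a state $s$ is
$\beta(s)=C^*-g^*(s)$, and its \emph{slack} after $\sigma$ is
$\beta(s)-h(s\mid\sigma)$. Thus positive slack means $g^*+h<C^*$, and maximal
slack means minimal $g^*+h$. A history is a \emph{certificate} if no state
outside it has positive slack after it. An instance is \emph{generic} if no
non-goal state has slack $0$ after any history.

\paragraph{Running Example}
Consider states $s_0,a,b,y$ and a goal $t$. Transitions lead from $s_0$ to
$a,b,y,t$ at costs $1,1,2,3$. Two further labels $\ell_a$ and $\ell_b$ cost $3$
each. Label $\ell_a$ leads from $a$ to $t$, and $\ell_b$ leads from $b$ to $t$
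and from $y$ to $a$. Hence $C^*=3$. Label $\ell_a$ is a landmark for $a$ and
$y$, and $\ell_b$ is one for $b$ and $y$. Our rule discovers a landmark when one
of its two states is expanded, and from then on adds $3$ to the values of both.
The histories $s_0ab$ and $s_0y$ are certificates.

\section{Search Effort}

Like \citet{dp}, we compare black-box forward search algorithms. An algorithm
initially knows $s_0$. It may expand any known non-goal state that it has not
expanded before. This reveals the outgoing transitions with their costs and
targets, and appends the state to the history. Goal tests and the current values
of known states are free. The algorithm is \emph{correct} if on every instance,
and for every outcome of its random choices, it returns an optimal solution
made of revealed transitions. For a given instance, $\OPT$ is the smallest
number of expansions in any run of any correct algorithm.

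The first part of the next lemma adapts the adversary argument of
\citeauthor{dp}.

\begin{lemma}\label{lem:certificate}
The final history of a correct algorithm is a certificate. Conversely, let
$\sigma$ be a certificate that an algorithm can produce and that reveals an
optimal solution. Then $\OPT\le|\sigma|$.
\end{lemma}
\begin{proof}
Suppose a run ends with $\sigma$ and some $s\notin\sigma$ has positive slack.
Add a transition of cost $h(s\mid\sigma)$ from $s$ to a goal, and use the rule
$h'(u\mid\tau)=\min\{h(u\mid\tau),h(u\mid\sigma)\}$. A minimum of consistent
heuristics is consistent, and $h'$ also respects the new transition, so this is
an instance. Since $h'$ agrees with $h$ after every prefix of $\sigma$, the run
is unchanged. It misses the new solution of cost $g^*(s)+h(s\mid\sigma)<C^*$, so
the algorithm is not correct.

For the converse, let an algorithm follow $\sigma$ and then read the values of
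all known states. If all observations match the given instance, it returns the
revealed optimal solution. At the first mismatch it switches to exhaustive
search. In any instance with matching observations, every solution has a first
unexpanded state $s$. The solution reaches $s$ along revealed transitions, so by
admissibility it costs at least $g^*(s)+h(s\mid\sigma)\ge C^*$, where these
quantities refer to the given instance. Hence the algorithm is correct.
\end{proof}

We always use \dyn{} with re-evaluation. Its open list contains entries
$\langle s,\hat g,\hat h\rangle$, and it repeatedly pops one with minimal key
$\hat g+\hat h$. The entry is dropped if $s$ is closed. If $\hat h$ is below the
current value of $s$, the entry is re-inserted with current values. Otherwise
$s$ is \emph{selected}. Selecting a goal ends the search. Any other selected
state is closed and expanded, and successors reached for the first time or more
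cheaply are inserted, reopening them if necessary. Different \emph{runs} arise
from different tie-breaking.

\citet{cpbh} show that no reopening occurs under our assumptions. We need a
slightly more precise statement.

\begin{lemma}\label{lem:greedy}
\dyn{} always selects a state of maximal slack among all unexpanded states,
known or not, and selects it with an optimal $g$-value. Conversely, if an
unexpanded state has maximal slack and an optimal path on which all other states
are expanded, then some tie-breaking selects it next.
\end{lemma}
\begin{proof}
We use induction over the current history $\sigma$. Expanded states have optimal
$g$-values and therefore stay closed. Let $u$ be reachable and unexpanded, and
let $u'$ be the first unexpanded state on an optimal path to $u$. Either
$u'=s_0$ or its predecessor was expanded with an optimal $g$-value. So an entry
for $u'$ with $\hat g=g^*(u')$ was inserted, and re-evaluation can only have
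replaced it with another such entry. As values never decrease, its key is at
most $g^*(u')+h(u'\mid\sigma)$. A selected entry $\langle s,\hat g,\hat
h\rangle$ has $\hat h=h(s\mid\sigma)$. Thus
\[
g^*(s)+h(s\mid\sigma)\le\hat g+\hat h\le g^*(u')+h(u'\mid\sigma)
\le g^*(u)+h(u\mid\sigma),
\]
where the last step is consistency. This shows that $s$ has maximal slack, and
$u=s$ gives $\hat g=g^*(s)$. Some state is eventually selected because each
entry is re-inserted at most once between two expansions.

For the converse, the state in question has an entry with optimal $\hat g$ by
the same argument. Prefer this entry in ties. Any other entry popped while it
waits has a key below the minimum of $g^*+h(\cdot\mid\sigma)$ over the
unexpanded states, so that entry cannot be selected.
\end{proof}

The slacks of the selected states are therefore non-increasing. They are also
non-negative, because an optimal goal has slack $0$. We call expansions with
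positive slack \emph{core expansions}. They form a prefix of the run, and this
prefix is a certificate. The other expansions have $f=C^*$, and their number
depends on tie-breaking already for static heuristics \citep[see][]{fukunaga}.
On generic instances all expansions of \dyn{} are core expansions.

In the running example, every run expands $s_0$, $a$ and $b$. The certificate
$s_0y$ shows that $\OPT=2$.

\section{Substitutable Rules}

In the example, expanding $y$ informs the heuristic about both $a$ and $b$, but
expanding $a$ says nothing about $b$. The following definition excludes this and
two simpler defects.

\begin{definition}
A rule $h$ is \emph{substitutable} if it satisfies the following conditions.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item For $s\notin\sigma$, the value $h(s\mid\sigma)$ depends only on the set
$X$ of states in $\sigma$. We then write $h(s\mid X)$, and for distinct
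$a,b\notin X$ we define the \emph{gain}
$\gamma_X(a,b)=h(b\mid X+a)-h(b\mid X)\ge0$.
\item $\gamma_X(a,b)=\gamma_X(b,a)$ for all $X$ and distinct $a,b\notin X$.
\item $\gamma_X(a,b)\ge\min\{\gamma_X(y,a),\gamma_X(y,b)\}$ for all $X$ and
distinct $a,b,y\notin X$.
\end{enumerate}
\end{definition}

Static heuristics are substitutable because all their gains are $0$. Adding a
static function to a rule does not change its gains. Extending a rule to a
larger set preserves substitutability, since all gains that involve a new state
are $0$.

Under (S1) and (S2), the sum
\[
F(X)=\sum_{j=1}^n h(a_j\mid\{a_1,\dots,a_{j-1}\})
\]
does not depend on the order in which $X=\{a_1,\dots,a_n\}$ is listed. Indeed,
swapping two neighbors $a,b$ that follow a set $W$ only replaces
$\gamma_W(a,b)$ with $\gamma_W(b,a)$. We call $F$ the \emph{potential} of $h$.
It satisfies $h(s\mid X)=F(X+s)-F(X)$ for $s\notin X$.

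A function $v\colon2^E\to\mathbb R$ has the \emph{gross substitutes} property if
and only if it is submodular and
\[
v(X+a+b)+v(X+y)\le\max\{v(X+a+y)+v(X+b),\ v(X+b+y)+v(X+a)\}
\]
for all $X$ and distinct $a,b,y\notin X$ (\citealp{rgp}; \citealp{fy}; see
\citealp[Theorems~3.3 and~3.7]{murota}). For $v=-F$, submodularity says that
gains are non-negative and the inequality is (S3). The marginals of any set
function satisfy (S1) and (S2). Hence \emph{a rule is substitutable exactly if
its values on unexpanded states are the negated marginals of a gross substitutes
function}. Our proofs do not rely on this correspondence.

Our main examples correspond to the laminar convex functions of discrete convex
analysis. A family of sets is \emph{laminar} if any two members are nested or
disjoint.

\begin{definition}
A rule is \emph{hierarchical} if
$h(s\mid X)=\sum_{G\in\mathcal L,\,s\in G}\varphi_G(|X\cap G|)$ for a laminar
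family $\mathcal L$ and non-decreasing functions $\varphi_G\ge0$.
\end{definition}

\begin{lemma}\label{lem:hierarchical}
Hierarchical rules are substitutable.
\end{lemma}
\begin{proof}
(S1) holds by definition. The gain $\gamma_X(a,b)$ is the sum of the
non-negative terms $\varphi_G(|X\cap G|+1)-\varphi_G(|X\cap G|)$ over all $G$
that contain $a$ and $b$. This gives (S2). The sets that contain $y$ form a
chain. So, after possibly exchanging $a$ and $b$, every set that contains $y$
and $a$ also contains $b$. Then $\gamma_X(a,b)\ge\gamma_X(y,a)$, which gives
(S3).
\end{proof}

We use substitutability through an exchange property. It is known for gross
substitutes functions \citep{ms}, and we include a short proof.

\begin{lemma}\label{lem:exchange}
Let $h$ be substitutable and $|Y|<|X|$. Then some $b\in X\setminus Y$ satisfies
$h(b\mid Y)\le h(b\mid X-b)$.
\end{lemma}
\begin{proof}
We use induction on $|Y\setminus X|$. If $Y\subseteq X$, any $b\in X\setminus Y$
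works by monotonicity. Otherwise pick $y\in Y\setminus X$, and pick
$a\in X\setminus Y$ that minimizes $h(y\mid X-a)$. The induction hypothesis for
$X-a+y$ and $Y$ yields $b\in(X\setminus Y)-a$ with $h(b\mid Y)\le h(b\mid W+y)$,
where $W=X-a-b$.

By the choice of $a$ we have $h(y\mid W+b)\le h(y\mid W+a)$, that is,
$\gamma_W(b,y)\le\gamma_W(a,y)$. Now (S2) and (S3) give
$\gamma_W(y,b)\le\gamma_W(a,b)$. Hence
$h(b\mid W+y)\le h(b\mid W+a)=h(b\mid X-b)$.
\end{proof}

\section{Optimal Efficiency}

\subsection{Sufficiency}

Slacks and certificates make sense for arbitrary budgets
$\beta\colon E\to\mathbb R\cup\{-\infty\}$. Call a history \emph{greedy} if each
of its states had positive slack when it was appended, and this slack was
maximal among the unexpanded states.

\begin{lemma}\label{lem:shortest}
For a substitutable rule and arbitrary budgets, no greedy history is longer than
a certificate.
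\end{lemma}
\begin{proof}
Let $a_1\dots a_n$ be greedy and let $X_j=\{a_1,\dots,a_j\}$. For
$W\subseteq X_n$ define $v(W)=\sum_{s\in W}\beta(s)-F(W)$. Then $v(W+s)-v(W)$ is
the slack of $s$ after $W$.

We first show $v(W)\le v(X_{|W|})$ by induction on $|W|$, as is usual for the
greedy algorithm. For $|W|=j+1$, Lemma~\ref{lem:exchange} gives
$b\in W\setminus X_j$ with $h(b\mid X_j)\le h(b\mid W-b)$. Therefore
\[
v(W)=v(W-b)+\beta(b)-h(b\mid W-b)\le v(X_j)+\beta(b)-h(b\mid X_j)\le v(X_{j+1}).
\]
Now let $Y$ be any set with $|Y|<n$. Lemma~\ref{lem:exchange} gives
$b\in X_n\setminus Y$ with
\[
\beta(b)-h(b\mid Y)\ge v(X_n)-v(X_n-b)\ge v(X_n)-v(X_{n-1})>0.
\]
So $Y$ is not a certificate.
\end{proof}

\begin{theorem}\label{thm:sufficient}
On an instance with a substitutable rule, every run of \dyn{} makes at most
$\OPT$ core expansions, and some run makes exactly $\OPT$ expansions in total.
\end{theorem}
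\begin{proof}
Let $Y$ be the set of states expanded in a run that attains $\OPT$. It is a
certificate by Lemma~\ref{lem:certificate}. The core expansions of \dyn{} form a
greedy history by Lemma~\ref{lem:greedy}, so Lemma~\ref{lem:shortest} gives the
first claim.

The set $Y$ contains the non-goal states of a cycle-free optimal solution $P$
whose only goal is its last state. At any time, let $p$ be the first unexpanded
state of $P$. By consistency, $p$ has maximal slack among the unexpanded states
of $P$, and this slack is non-negative. By Lemma~\ref{lem:greedy}, some run
selects $p$ whenever $p$ has maximal slack overall.

Raise the budgets of the non-goal states of $P$ by an $\varepsilon>0$ that is
smaller than every positive difference of two slacks. The set $Y$ remains
a certificate. Each state that our run expands is either $p$ or had a larger
slack than $p$. In both cases its new slack is positive and maximal. So the
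entire run is greedy for the new budgets and makes at most $|Y|$ expansions. It
cannot make fewer, by the second part of Lemma~\ref{lem:certificate}.
\end{proof}

\subsection{Necessity}

A rule that is not substitutable can be harmless on a particular transition
system. We therefore consider all transition systems on which it can be used.

\begin{definition}
A \emph{host} of a rule $h$ on $E$ is an instance whose states include $E$ and
whose rule is $h$ plus a static heuristic that vanishes on $E$.

A \emph{minor} of $h$ is a rule of the form
$h'(s\mid\tau)=h(s\mid\sigma\tau)+u(s)$, up to renaming of states. Here $\sigma$
is a fixed history, the scope of $h'$ is a subset of $E$ disjoint from $\sigma$,
and $u$ is any real function that keeps the values non-negative.
\end{definition}

Minors describe how the rule behaves on part of the state space after part of
a search. We need them to speak about arbitrary algorithms, because an algorithm
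designed for a single rule can have the names of the informative states built
in.

Our counterexamples have a simple shape. Given budgets $\beta$ on a set
$A\subseteq E$, choose $C>0$ with $C\ge\max\beta$. The \emph{star} for $\beta$
adds a new initial state $s_0$ and a new goal, both with value $0$. From $s_0$
it has a transition of cost $C$ to the goal and one of cost $C-\beta(s)$ to each
$s\in A$. The states of $E$ only have self-loops. The star is a host with
$C^*=C$. The states of $A$ have the prescribed budgets, and the rest of $E$ is
unreachable.

\begin{lemma}\label{lem:fork}
Let $h$ not be substitutable. Then there are a history $\sigma$, sets
$Z\subseteq A$ disjoint from $\sigma$, budgets on $A$, states $p,q\in Z$ and a
number $r$ with the following properties, where $\sigma$ is only continued with
states of $A$ and only their slacks count.
\begin{enumerate}[label=(\roman*)]
\item After $\sigma$, all states of $Z$ have the same positive slack, and it
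exceeds the slacks in $A\setminus Z$.
\item Every greedy continuation of $\sigma q$ becomes a certificate within $r$
expansions after $\sigma$.
\item Every certificate that continues $\sigma$ with $p$ or with a state of
$A\setminus Z$ has more than $r$ expansions after $\sigma$.
\item No state of $A$ has slack $0$ after any history.
\end{enumerate}
\end{lemma}
\begin{proof}
In all cases we set $\beta(z)=h(z\mid\sigma)+\theta$ for $z\in Z$, with
a suitable $\theta>0$. Let $H$ be the largest value of $h$.

Suppose (S1) fails. Choose a history $\sigma$, a set $Z$ and a state $e$, all
disjoint, such that $h(e\mid\sigma\pi)$ is not the same for all orderings $\pi$
of $Z$, and such that $|Z|$ is minimal. Applying minimality to $\sigma z$ and
$Z-z$ shows that $h(e\mid\sigma\pi)$ depends only on the first state $z$ of
$\pi$. Call this value $\psi(z)$, and pick $p,q$ with $\psi(p)<\psi(q)$. Let
$A=Z+e$ and $r=|Z|$, and choose $\psi(p)<\beta(e)<\psi(q)$ and $\theta>2H$. The
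states of $Z$ always have slack above $H$, and $e$ always has slack below $H$.
Thus every certificate contains $Z$, and greedy continuations expand $Z$ first.
After $Z$, the slack of $e$ is negative if $q$ came first and positive if $p$
came first. This gives (i)--(iii).

Now suppose (S1) holds but (S2) or (S3) fails for a set $X$. Let $\sigma$ be an
ordering of $X$ and let $r=1$. If (S2) fails, choose $A=Z=\{p,q\}$ and $\theta$
with
\[
\gamma_X(p,q)<\theta<\gamma_X(q,p).
\]
If (S3) fails, choose $A=Z=\{p,q,b\}$ and $\theta$ with
\[
\gamma_X(p,b)<\theta<\min\{\gamma_X(q,p),\gamma_X(q,b)\}.
\]
In both cases $\sigma q$ is a certificate and $\sigma p$ is not, which gives
(i)--(iii).

Finally, $\theta$ and $\beta(e)$ were chosen from open intervals, and (iv)
excludes only finitely many values.
\end{proof}

\begin{theorem}\label{thm:characterization}
For every rule $h$, the following are equivalent.
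\begin{enumerate}[label=(\alph*)]
\item $h$ is substitutable.
\item On every host of $h$, some run of \dyn{} makes exactly $\OPT$ expansions.
\item On every host of $h$, all runs of \dyn{} make the same number of core
expansions.
\item Whenever adding a static function $u\ge0$ to the rule of a host of $h$
yields an instance, no run of \dyn{} on this instance makes more core expansions
than a run on the host.
\item Some correct algorithm, possibly randomized, always makes exactly $\OPT$
expansions on all generic hosts of all minors of $h$.
\end{enumerate}
If $h$ is not substitutable, then (b)--(e) already fail on generic stars.
\end{theorem}
\begin{proof}
Assume (a). The rules of all instances in (b)--(e) are then substitutable.
Theorem~\ref{thm:sufficient} gives (b), and it gives (e) with \dyn{} as the
algorithm. The core expansions of any run are both greedy and a certificate, so
Lemma~\ref{lem:shortest} gives (c). A certificate remains one when $u$ is added,
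so the same lemma gives (d).

Now assume that (a) fails, and take the objects of Lemma~\ref{lem:fork}. Let $H$
be the largest value of $h$. Give each state of $\sigma$ a budget that is larger
than $H$ and exceeds the budgets of $A$ and of the later states of $\sigma$ by
more than $H$. The star for these budgets is generic. Every run on it starts
with $s_0\sigma$ and continues with a state of $Z$. By Lemma~\ref{lem:greedy},
both $p$ and $q$ are possible. Let $m=1+|\sigma|+r$. Runs through $q$ make at
most $m$ expansions and runs through $p$ make more. This refutes (c).

By (iv), a sufficiently small change of the budgets leaves the certificates
unchanged and keeps the star generic. It also creates no new greedy histories,
so (ii) and (iii) still hold. If we raise $\beta(p)$ by a small $\eta>0$, all
runs go through $p$, while $\OPT\le m$ by Lemma~\ref{lem:certificate}. This
refutes (b). If we instead raise $\beta(q)$ by $\eta$, all runs go through $q$.
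After also adding $2\eta$ to the values of all states in $E-p$, all runs go
through $p$. This refutes (d).

For (e), consider the minor $h(s\mid\sigma\tau)-h(s\mid\sigma)$ on $A$ and its
star for the budgets $\beta(s)-h(s\mid\sigma)$. This star is generic and has
$\OPT\le1+r$. After $s_0$ is expanded, all states of $Z$ have value $0$ and are
reached at the same cost. Keep the transition system and rename the states of
$Z$ in the rule by a uniformly random permutation. An algorithm learns nothing
about the permutation before its second expansion, which it has to make by (i).
With probability at least $1/|Z|$ it expands the state in the role of $p$ or
a state of $A\setminus Z$. It then needs more than $1+r$ expansions by (iii) and
Lemma~\ref{lem:certificate}. So for some renaming it exceeds $\OPT$ with
positive probability.
\end{proof}

The counterexamples to (b) and (d) hold for every tie-breaking. The implication
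from (a) to (d) is the counterpart of the law of aggregate demand in economics
\citep{hm}.

\section{Additive Heuristics}

Planners commonly add heuristics under a cost partitioning, which preserves
consistency. It does not preserve substitutability: the rule of our running
example is the sum of two hierarchical rules and violates (S3).

\begin{definition}
Let $k\ge1$. An instance is \emph{$k$-additive} if its rule is the sum of
a static heuristic and substitutable rules $h_1,\dots,h_m$ such that each state
lies in at most $k$ of their scopes. The \emph{initial error} $\Delta$ of an
instance is $C^*$ minus the value of $s_0$ before the first expansion.
\end{definition}

This includes all instances whose rule is a sum of $k$ substitutable rules.

\subsection{Upper Bound}

A competitor may learn much from a small set $Y$ of expansions. The next lemma
says that for a substitutable rule, any other set of expansions learns as much
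about its own members in total, apart from $|Y|$ exceptions.

\begin{lemma}\label{lem:catchup}
Let $h$ be substitutable with potential $F$, and let $A,Z,Y$ be sets of states
with $A\cap Z=\emptyset$. There is a set $B$ with
$A\cap Y\subseteq B\subseteq A$ and $|B|\le|Y|$ such that
\[
F(Z\cup A)-F(Z)\ \ge\ \sum_{a\in B}h(a\mid Z)
+\sum_{a\in A\setminus B}h(a\mid Z\cup Y).
\]
\end{lemma}
\begin{proof}
Start with $B=A$. While $|B|>|Y|$, we have $|Z\cup Y|<|Z\cup B|$. So
Lemma~\ref{lem:exchange} yields $a\in B\setminus Y$ with
$h(a\mid Z\cup Y)\le F(Z\cup B)-F(Z\cup(B-a))$, and we remove $a$ from $B$. For
the final set, monotonicity gives $\sum_{a\in B}h(a\mid Z)\le F(Z\cup B)-F(Z)$.
The claim is the sum of these inequalities.
\end{proof}

The lemma bounds a sum of values, so it can be added over several rules.

\begin{theorem}\label{thm:upper}
Consider a $k$-additive instance and $0<\varepsilon\le\Delta$. Every run of
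\dyn{} makes at most $k\,(1+\ln(\Delta/\varepsilon))\cdot\OPT$ expansions with
$f\le C^*-\varepsilon$. In particular, if costs and heuristic values are
integers and $\Delta\ge1$, it makes at most $k(1+\ln\Delta)\cdot\OPT$ core
expansions.
\end{theorem}
\begin{proof}
The expansions in question form a prefix $a_1\dots a_n$ of the run. Let
$X_j=\{a_1,\dots,a_j\}$, and let $\delta_j$ be the slack of $a_j$ after
$X_{j-1}$. Then $\Delta=\delta_1\ge\dots\ge\delta_n\ge\varepsilon$. Let $Y$ be
a certificate with $|Y|=\OPT$. We claim that for every $j$,
\begin{equation}\label{eq:tail}
\delta_j+\dots+\delta_n\le k|Y|\,\delta_j.
\end{equation}

Let $Z=X_{j-1}$ and $A=\{a_j,\dots,a_n\}$. For each summand $h_i$ with scope
$E_i$, apply Lemma~\ref{lem:catchup} to the intersections of $A$, $Z$ and $Y$
with $E_i$. This gives a set $B_i$ with $|B_i|\le|Y\cap E_i|$. Let $B$ be the
union of $A\cap Y$ and all $B_i$. A state of $A\cap Y$ lies in some $B_i$ unless
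it lies in no scope, so $|B|\le k|Y|$. For every $i$ we have
\[
\sum_{l=j}^n h_i(a_l\mid X_{l-1})\ \ge\ \sum_{a\in B}h_i(a\mid Z)
+\sum_{a\in A\setminus B}h_i(a\mid Z\cup Y).
\]
Indeed, the left side is the difference of potentials in
Lemma~\ref{lem:catchup}, states outside $E_i$ contribute $0$, and enlarging
$B_i$ to $B$ can only decrease the right side. For the static summand the same
relation holds with equality. We add these relations and subtract the result
from $\sum_{a\in A}\beta(a)$ to obtain
\[
\sum_{l=j}^n\delta_l\ \le\ \sum_{a\in B}\bigl(\beta(a)-h(a\mid Z)\bigr)
+\sum_{a\in A\setminus B}\bigl(\beta(a)-h(a\mid Z\cup Y)\bigr).
\]
Each term of the first sum is at most $\delta_j$ by Lemma~\ref{lem:greedy}. Each
term of the second is at most $\beta(a)-h(a\mid Y)\le0$, because $a\notin Y$ and
$Y$ is a certificate. This proves \eqref{eq:tail}.

The remaining step resembles the analysis of greedy covering \citep{wolsey}. Let
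$S(t)$ be the sum of all $\delta_l$ that are at most $t$. By \eqref{eq:tail},
$S(t)\le k|Y|\min\{t,\Delta\}$. Hence
\[
n=\sum_{l=1}^n\int_{\delta_l}^\infty\frac{\delta_l}{t^2}\,dt
=\int_\varepsilon^\infty\frac{S(t)}{t^2}\,dt
\le k|Y|\Bigl(\ln\frac\Delta\varepsilon+1\Bigr).
\]
In the integer case every positive slack is at least $1$, so we can take
$\varepsilon=1$.
\end{proof}

\subsection{Lower Bound}

For $k=1$ the rule is itself substitutable, because its summands have disjoint
scopes and gains between different scopes are $0$. The logarithm is then
unnecessary by Theorem~\ref{thm:sufficient}. From $k=2$ on, no algorithm avoids
it. The instances that show this are stars with a large branching factor.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $D\ge1$. For every correct algorithm, possibly randomized, there
is an instance on which its expected number of expansions is at least
$\frac14\lfloor k/2\rfloor D\cdot\OPT$. The instance is generic, has integer
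costs and values and $\Delta=2^{D+1}-1$, and its rule is a sum of at most $k$
hierarchical rules.
\end{theorem}
\begin{proof}
Let $\kappa=\lfloor k/2\rfloor$, $Q=2^D$ and $T=\kappa DQ/2$. Take a complete
binary tree with $Q$ leaves. It only serves as an index structure. For a node
$\omega$, let $n(\omega)$ be the number of leaves in its subtree. For a leaf
$\lambda$, let $\lambda_0,\dots,\lambda_D$ be the path from the root to
$\lambda$.

\emph{States.} We use $\kappa$ \emph{layers} and a large number $M$. For each
layer and each leaf there are $M$ \emph{workers}, each with a hidden
\emph{depth} in $\{0,\dots,D-1\}$ for its own layer. For each leaf there are
also $M$ \emph{informers}, each with a hidden depth in $\{0,\dots,D\}$ for every
layer. We use the star with $C=2Q-1$ in which workers have budget $2Q-1$ and
informers have budget $-1$. The transition system does not depend on the depths.

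\emph{Rule.} There is a set $G_{i,\omega}$ for each layer $i$ and non-root node
$\omega$. A state with leaf $\lambda$ and depth $d$ in layer $i$ belongs to
$G_{i,\lambda_1},\dots,G_{i,\lambda_d}$. If it is a worker, it also belongs to
the sets of both children of $\lambda_d$ in that layer. The set $G_{i,\omega}$
is \emph{active} once $n(\omega)$ of its members have been expanded. It then
adds $2n(\omega)$ to the value of each member.

Within one layer, the set of a node contains the sets of its descendants.
Moreover, the left children whose sets contain a given state lie on one path
from the root. So the sets of left children form a laminar family, and likewise
those of right children. The rule is thus a sum of $2\kappa\le k$ hierarchical
rules. All values are even and the budgets of non-goal states are odd, so the
instance is generic.

The sets of a worker with depth $d$ can contribute
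$2(Q/2+\dots+Q/2^d)+4Q/2^{d+1}=2Q$ in total. Hence a worker has positive slack
exactly if one of its sets is inactive.

\emph{Distribution.} Let $\eta=1/(8\kappa T)$. Draw all depths independently,
with $\Pr[d\ge j]=\eta^j$ for every $j$ in their range. Call the outcome
\emph{good} if each leaf has an informer whose depths all equal $D$, and each
leaf has at least $T$ workers of depth $D-1$ in each layer. Choose $M$ so that
the outcome is good with probability at least $7/8$. In a good instance,
expanding one such informer per leaf activates all sets. Therefore
$\OPT\le Q+1$.

\emph{Progress without luck.} Fix the random choices of the algorithm and
consider its expansions after $s_0$. The \emph{level} $L_i(\lambda)$ is the
largest $j\ge0$ such that $G_{i,\lambda_1},\dots,G_{i,\lambda_j}$ are active.
Each depth is compared with the level of its layer and leaf. An expansion is
\emph{lucky} if some depth of the state exceeds its level just before the
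expansion.

Until the first lucky expansion, each layer satisfies the following invariant.
The root and the nodes with active sets form a subtree that is closed under
parents and siblings. Call the leaves of this subtree the \emph{frontier}.
Inactive sets have no expanded members, except that the two children of
a frontier node may have some, and then they have the same ones.

The invariant holds initially. In an expansion that is not lucky, the state
belongs to an inactive set only if it is a worker whose depth equals its level.
Its inactive sets are then those of the two children of one frontier node
$\nu$. These two sets become active together, after $n(\nu)/2$ such expansions.
This preserves the invariant. It also shows that activating all sets without
luck takes at least $\kappa\sum_\nu n(\nu)/2=T$ expansions, where $\nu$ ranges
over the inner nodes.

After fewer than $T$ expansions, none of them lucky, some frontier therefore
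contains an inner node $\nu$. In a good instance, a worker of that layer with
depth $D-1$ and a leaf below $\nu$ is still unexpanded. It belongs to the
inactive set of a child of $\nu$, so it has positive slack. By
Lemma~\ref{lem:certificate}, the algorithm cannot stop.

\emph{Probability of luck.} Under the invariant, a worker with leaf $\lambda$,
depth $d$ and level $L$ has value $2Q$ if $d<L$, and value
$\sum_{j=1}^{L}2n(\lambda_j)$ otherwise. An informer receives
$\sum_{j=1}^{\min\{d,L\}}2n(\lambda_j)$ from each layer. Suppose we reveal,
after every step, all depths of expanded states and the number $\min\{d,L\}$ for
every other depth. Until the first lucky expansion, this transcript determines
everything the algorithm can observe.

The levels never decrease and are determined by the expanded states and their
depths. So a transcript constrains each depth separately. Given the transcript,
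a depth of an unexpanded state is either known to be below its level $L$, or it
has its original distribution conditioned on $d\ge L$. In the second case it
exceeds $L$ with probability at most $\eta$. The next expansion is thus lucky
with probability at most $\kappa\eta$, and one of the first $T$ is lucky with
probability at most $1/8$.

With probability at least $3/4$, the instance is therefore good and the
algorithm makes at least $T$ expansions. This remains true after averaging over
the random choices of the algorithm. So on some good instance, the expected
number of expansions is at least
\[
\tfrac34T=\tfrac38\kappa DQ\ge\tfrac14\kappa D(Q+1)\ge\tfrac14\kappa D\cdot\OPT,
\]
where we used $Q\ge2$.
\end{proof}

Lemma~\ref{lem:hierarchical} and Theorems~\ref{thm:upper} and~\ref{thm:lower}
together determine the best possible guarantee.

\begin{corollary}
Let $k\ge2$ and $\Delta\ge3$. Consider the generic $k$-additive instances with
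integer costs and values and initial error between $1$ and $\Delta$. The
smallest worst-case ratio between the expected expansions of a correct algorithm
and $\OPT$ is $\Theta(k\log\Delta)$, and \dyn{} attains it up to an absolute
constant.
\end{corollary}

\subsection{Maximization}

The other standard way of combining heuristics is to take their maximum.
Theorem~\ref{thm:upper} has no analogue for it.

\begin{proposition}
For every $n\ge1$ there is an instance with integer costs and values,
$\Delta=n^2$ and $\OPT\le2$ on which every run of \dyn{} makes $n+1$ core
expansions. Its rule is the maximum of a static heuristic and a hierarchical
rule.
\end{proposition}
\begin{proof}
Use the star with $C=n^2$ on states $a_1,\dots,a_n$ with budgets
$\beta(a_j)=jn$. The static heuristic assigns $(j-1)(n+1)$ to $a_j$. In the
hierarchical rule, each set $\{a_j,\dots,a_n\}$ adds $n$ to its members once one
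of them is expanded. After $a_1,\dots,a_{j-1}$, the hierarchical values are at
most $(j-1)n$. So each $a_l$ with $l\ge j$ still has its static value and slack
$n+1-l$, and $a_j$ is expanded next. On the other hand, $s_0a_n$ is
a certificate.
\end{proof}

\section{Applications}

We now apply the results to idealized forms of several ways to gain information
during search. We assume throughout that heuristic values are finite.

\subsection{Resumable Abstraction Heuristics}

A partial pattern database stores abstract goal distances up to some radius and
uses the radius for all other states \citep{ahs}. In the spirit of resumable
backward search \citep{silver}, suppose the radius is extended whenever a state
beyond it is expanded, just far enough to include that state. If $w$ is the full
abstraction heuristic, the rule is
$h(s\mid X)=\min\{w(s),\max_{a\in X}w(a)\}$, where the empty maximum is $0$.

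This rule is consistent. It is also hierarchical: if $0=t_0<t_1<\dots$ are the
values of $w$, then the set $\{s: w(s)\ge t_j\}$ contributes $t_j-t_{j-1}$ after
its first expansion. So \dyn{} is optimally efficient, even against algorithms
that expand a distant state in order to extend the radius early. For $k$ such
heuristics added under a fixed cost partitioning, Theorem~\ref{thm:upper}
applies.

\subsection{Shared Landmarks}

Our running example generalizes to a pool of action landmarks with weights from
a fixed cost partitioning. Each landmark is associated with the set of all
states for which it holds. It contributes its weight on this set once one of
these states is expanded. The rule is consistent, because a transition can leave
the set only by achieving the landmark. If the sets form a laminar family,
\dyn{} is optimally efficient. In general, the instance is $k$-additive if at
most $k$ landmarks of the pool hold for any one state.

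\subsection{Interleaved Search}

\citet{ft} alternate between search and heuristic improvement. Consider the
version in which improvements depend only on the number of expansions, so that
$h(s\mid X)=h_{|X|}(s)$. Then $\gamma_X(a,b)=h_{|X|+1}(b)-h_{|X|}(b)$, and (S2)
fails as soon as one improvement raises two unexpanded states by different
amounts. By Theorem~\ref{thm:characterization}, \dyn{} is then suboptimal on
some host. The loss is small in this case. If $Y$ is a certificate of size
$\OPT$, then after $\OPT$ expansions only states of $Y$ can have positive slack.
Hence there are at most $2\cdot\OPT$ core expansions.

\subsection{Progression-Based Heuristics}

With the progression-based heuristics of \citet{cpbh}, an expansion changes only
the values of successors. If expanding $a$ raises an unexpanded successor $b$
that has no transition back to $a$, the gains cannot be symmetric. Such
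a heuristic is neither substitutable nor a sum of substitutable rules, so our
guarantees do not extend to it.

\subsection{Future Work}

Theorem~\ref{thm:characterization} quantifies over all hosts of a rule. On
a fixed family of transition systems, more rules may be optimally efficient. We
also do not know whether Theorem~\ref{thm:lower} holds with a bounded branching
factor. Finally, we count only expansions. Sources that refine their information
between expansions need a cost model that charges for refinement as well.

\section{Conclusion}

We studied finite, consistent, non-decreasing heuristics that learn from
expansions. For them, \dyn{} is optimally efficient on all hosts exactly when
the heuristic is substitutable. The same condition decides whether its effort
below the optimal cost is independent of tie-breaking, and whether static
improvements can increase that effort. For sums of $k\ge2$ substitutable
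heuristics, exact optimality is impossible for every algorithm. On generic
instances with integer costs and values, the best achievable ratio is
$\Theta(k\log\Delta)$, and \dyn{} achieves it without modification.

\begin{thebibliography}{99}\small

\bibitem[Anderson et~al.(2007)]{ahs}
Anderson, K.; Holte, R.; and Schaeffer, J. 2007. Partial Pattern Databases. In
\emph{Proc.\ SARA 2007}.

\bibitem[Christen et~al.(2025)]{cpbh}
Christen, R.; Pommerening, F.; B\"uchner, C.; and Helmert, M. 2025. A Formalism
for Optimal Search with Dynamic Heuristics. In \emph{Proc.\ ICAPS 2025}.
Extended version on arXiv.

\bibitem[Dechter and Pearl(1985)]{dp}
Dechter, R.; and Pearl, J. 1985. Generalized Best-First Search Strategies and
the Optimality of A*. \emph{Journal of the ACM} 32(3): 505--536.

\bibitem[Dress and Terhalle(1995)]{dt}
Dress, A.; and Terhalle, W. 1995. Well-Layered Maps: A Class of Greedily
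Optimizable Set Functions. \emph{Applied Mathematics Letters} 8(5): 77--80.

\bibitem[Dress and Wenzel(1990)]{dw}
Dress, A.; and Wenzel, W. 1990. Valuated Matroids: A New Look at the Greedy
Algorithm. \emph{Applied Mathematics Letters} 3(2): 33--35.

\bibitem[Edmonds(1971)]{edmonds}
Edmonds, J. 1971. Matroids and the Greedy Algorithm. \emph{Mathematical
Programming} 1: 127--136.

\bibitem[Eifler and Fickert(2018)]{ef}
Eifler, R.; and Fickert, M. 2018. Online Refinement of Cartesian Abstraction
Heuristics. In \emph{Proc.\ SoCS 2018}.

\bibitem[Franco and Torralba(2019)]{ft}
Franco, S.; and Torralba, \'A. 2019. Interleaving Search and Heuristic
Improvement. In \emph{Proc.\ SoCS 2019}.

\bibitem[Fujishige and Yang(2003)]{fy}
Fujishige, S.; and Yang, Z. 2003. A Note on Kelso and Crawford's Gross
Substitutes Condition. \emph{Mathematics of Operations Research} 28(3):
463--469.

\bibitem[Fukunaga(2026)]{fukunaga}
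Fukunaga, A. 2026. Expansion Counts under Standard A* Tie-Breaking Strategies on
the Final Plateau. arXiv:2609.23293.

\bibitem[Hatfield and Milgrom(2005)]{hm}
Hatfield, J.~W.; and Milgrom, P.~R. 2005. Matching with Contracts.
\emph{American Economic Review} 95(4): 913--935.

\bibitem[Holte and Zilles(2019)]{hz}
Holte, R.~C.; and Zilles, S. 2019. On the Optimal Efficiency of Cost-Algebraic
A*. In \emph{Proc.\ AAAI 2019}.

\bibitem[Karpas and Domshlak(2009)]{kd}
Karpas, E.; and Domshlak, C. 2009. Cost-Optimal Planning with Landmarks. In
\emph{Proc.\ IJCAI 2009}.

\bibitem[Kelso and Crawford(1982)]{kc}
Kelso, A.~S.; and Crawford, V.~P. 1982. Job Matching, Coalition Formation, and
Gross Substitutes. \emph{Econometrica} 50(6): 1483--1504.

\bibitem[M\'er\H{o}(1984)]{mero}
M\'er\H{o}, L. 1984. A Heuristic Search Algorithm with Modifiable Estimate.
\emph{Artificial Intelligence} 23(1): 13--27.

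\bibitem[Murota(2016)]{murota}
Murota, K. 2016. Discrete Convex Analysis: A Tool for Economics and Game Theory.
\emph{Journal of Mechanism and Institution Design} 1: 151--273. Revised version:
arXiv:2212.03598.

\bibitem[Murota and Shioura(1999)]{ms}
Murota, K.; and Shioura, A. 1999. M-Convex Function on Generalized Polymatroid.
\emph{Mathematics of Operations Research} 24(1): 95--105.

\bibitem[Reijnierse et~al.(2002)]{rgp}
Reijnierse, H.; van Gellekom, A.; and Potters, J. 2002. Verifying Gross
Substitutability. \emph{Economic Theory} 20(4): 767--776.

\bibitem[Silver(2005)]{silver}
Silver, D. 2005. Cooperative Pathfinding. In \emph{Proc.\ AIIDE 2005}.

\bibitem[Torralba(2021)]{torralba}
Torralba, \'A. 2021. On the Optimal Efficiency of A* with Dominance Pruning. In
\emph{Proc.\ AAAI 2021}, 12007--12014.

\bibitem[Wolsey(1982)]{wolsey}
Wolsey, L.~A. 1982. An Analysis of the Greedy Algorithm for the Submodular Set
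Covering Problem. \emph{Combinatorica} 2(4): 385--393.

\end{thebibliography}
\end{document}
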